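# The Primal Affine-Scaling Algorithm for Convex Programs with Unbounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal affine-scaling algorithm for a convex program in standard form searches along the steepest descent direction of a rescaled problem. Its convergence theory for general convex objectives rests on bounded level sets and primal non-degeneracy. We prove that the objective values tend to the infimum with no boundedness hypothesis, even if the infimum is not attained, provided that the gradient is uniformly continuous, the line search is perfect or of Armijo type, and one of two conditions holds. Either the feasible set is non-degenerate, and the steps may come arbitrarily near the boundary, or the steps go at most 2/3 of the way to the boundary, and any degeneracy is allowed. An example in three variables shows that uniform continuity cannot be omitted.

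Keywords: Affine-scaling algorithm, convex programming, unbounded level sets, degeneracy, global convergence.

## 1 Introduction

This paper asks whether the affine-scaling algorithm minimizes a convex function over a polyhedron when nothing keeps its iterates bounded.

For linear programming the answer is known. The algorithm is due to Dikin [4], and Tseng and Luo [15] showed that its iterates converge whenever their costs are bounded below. The analysis is therefore local. Tsuchiya [16] introduced local potential functions to deal with degenerate limits, and Tsuchiya and Muramatsu [17] proved optimality for steps of up to 2/3 of the way to the boundary. Some restriction of this kind is necessary, by an example of Mascarenhas [8].

Gonzaga and Carlos [6] extended the method to convex differentiable objectives. They proved that all accumulation points are optimal if the initial level set is bounded and primal non-degenerate. Related methods were studied, again with bounded level sets, by Monteiro and Wang [10], by Tseng, Bomze and Schachinger [14], and by Bomze, Mertikopoulos, Schachinger and Staudigl [3]. For convex quadratic objectives, Sun [13] and Monteiro and Tsuchiya [9] removed non-degeneracy from the analysis of the second order method. For general convex objectives one cannot count on a limit point: steepest descent with perfect line searches may have several accumulation points, as shown by Gonzaga [5] and by Bolte and Pauwels [2].

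Boundedness is a real restriction. It fails whenever a free variable is written as the difference of two non-negative ones. It also fails when the infimum is not attained, as in logistic regression with separable data. There may then be no accumulation points to study. The usual substitute is a distance to a fixed good point, which works for steepest descent with bounded Armijo steps (Kiwiel and Murty [7]) and for continuous trajectories (Alvarez, Bolte and Brahic [1]). Long affine-scaling steps need not decrease such a distance.

We remove the boundedness hypothesis for problems in standard form whose objective has a uniformly continuous gradient, with perfect or Armijo searches. On non-degenerate polyhedra we allow the same search intervals as [6]. With the bound 2/3 of [17] we need no non-degeneracy either. The conclusion is convergence of the objective values to the infimum. We do not claim convergence of the iterates, or a rate.

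Section 2 states the algorithm and the theorem. Section 3 constructs an affine minorant of the objective which the iterates touch in the limit, possibly at infinity. It takes the place of the terminal set of [6]. Section 4 shows that this minorant certifies optimality, and Section 5 gives the counterexample.

**Remark on notation:** We write $D_x=\mathrm{diag}(x)$, $e$ for a vector of ones, $\mathcal N(A)$ and $\mathcal R(A)$ for null space and range, and $\|\cdot\|$ for the Euclidean norm. The letter $C$ stands for positive constants independent of the iteration, which may change from line to line.

## 2 The algorithm

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } Ax=b,\ x\ge 0, \tag{1}$$

where $A$ is an $m\times n$ matrix of rank $m$, $0\le m<n$. Its infimum is $f^*\ge-\infty$.

**Hypotheses.** (H1) A feasible point $x^0>0$ is given.

(H2) $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla f$ is uniformly continuous.

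Lipschitz and Hölder continuous gradients satisfy (H2). Unlike [6], we scale every variable, so free variables must first be split. This preserves (H2).

A feasible point $x$ is *non-degenerate* if the columns of $A$ with $x_i>0$ have rank $m$.

**The affine-scaling algorithm.** For $x>0$ define

$$\Pi_x=I-A^T(AD_x^2A^T)^{-1}AD_x^2,$$

with $\Pi_x=I$ if $m=0$. We abbreviate $D_k=D_{x^k}$, $\Pi_k=\Pi_{x^k}$ and $g^k=\nabla f(x^k)$.

**Algorithm 2.1** *Data: $x^0$ and $\theta,\alpha,\beta\in(0,1)$.*

FOR $k=0,1,2,\dots$

- Multiplier estimate: $z^k=\Pi_kg^k$. Stop if $z^k=0$.
- Direction: $d^k=-D_k^2z^k/\|D_kz^k\|$.
- Search interval: with $\lambda_{\max}=\sup\{\lambda\mid x^k+\lambda d^k\ge0\}\ge1$, pick any $\bar\lambda\in[\theta,\lambda_{\max})$.
- Line search, either *perfect*: $\lambda_k$ is a minimizer of $f(x^k+\lambda d^k)$ on $[0,\bar\lambda]$; or *Armijo*: $\lambda_k$ is the first of $\bar\lambda,\beta\bar\lambda,\beta^2\bar\lambda,\dots$ for which $f(x^k+\lambda d^k)\le f(x^k)+\alpha\lambda (g^k)^Td^k$.
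- Update: $x^{k+1}=x^k+\lambda_kd^k$.

If the algorithm stops, then $x^k$ is optimal. We assume from now on that it does not stop.

**Theorem 2.2** *Assume (H1), (H2) and one of the following:*

*(a) every feasible point is non-degenerate;*

*(b) $\bar\lambda\le\frac23\lambda_{\max}$ at every iteration.*

*Then $f(x^k)\to f^*$. If $f^*$ is finite, then $(g^k)$ converges. If in addition (a) holds, then $(z^k)$ converges to an optimal multiplier, that is, a vector $\tilde z\ge0$ such that $f(x)-\tilde z^Tx\ge f^*$ whenever $Ax=b$.*

The values $f(x^k)$ decrease to a limit $f_\infty$. There is nothing to prove if $f_\infty=-\infty$, so we assume that it is finite. Define

$$t_k=\lambda_k/\|D_kz^k\|,\qquad u^k=t_kD_kz^k.$$

We call $t_k$ the *time* spent in iteration $k$. Note that $\|u^k\|=\lambda_k$ and $u_i^k<1$, and that (b) gives $u_i^k\le2/3$. The iteration reads

$$x_i^{k+1}=x_i^k(1-u_i^k),\qquad \frac1{x_i^{k+1}}-\frac1{x_i^k}=\frac{t_kz_i^k}{1-u_i^k}=t_kz_i^k+\frac{(u_i^k)^2}{x_i^{k+1}}. \tag{2}$$

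**The projections.** We often use that $\Pi_xA^T=0$, that $\Pi_xc-c\in\mathcal R(A^T)$, and that $D_x^2\Pi_xc\in\mathcal N(A)$. In the next lemma, (i) is a theorem of Dikin and Stewart (see [12, 18]), and (ii) is the estimate of Tseng and Luo [15].

**Lemma 2.3** *(i) $\sup_{x>0}\|\Pi_x\|<\infty$.*

*(ii) For each $c\in\mathbb R^n$ there is $M>0$ such that $\|D_x^2\Pi_xc\|\le M\|D_x\Pi_xc\|^2$ for all $x>0$.*

*(iii) Under (a), $\|\Pi_xs-s\|\le C\|D_xs\|$ for all $s\in\mathbb R^n$ and all feasible $x>0$.*

**Proof:** We take (i) from the references.

(ii) Let $s=\Pi_xc$ and $h=D_x^2s\in\mathcal N(A)$. By the conformal decomposition theorem [11], $h$ is a sum of non-zero vectors $h^r\in\mathcal N(A)$ of minimal support, with $h_i^rh_i>0$ whenever $h_i^r\ne0$. Thus $c^Th^r=s^Th^r=\sum_ih_ih_i^r/x_i^2>0$. Vectors of minimal support have finitely many directions, so $\|h^r\|\le Mc^Th^r$, with $M$ depending only on $A$ and $c$. Summing gives $\|h\|\le Mc^Th=M\|D_xs\|^2$.

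(iii) It suffices to bound the least eigenvalue of $AD_x^2A^T$ away from zero. Each feasible $x$ satisfies $x\ge v$ for some $v$ in the convex hull of the vertices, and then $AD_x^2A^T\succeq AD_v^2A^T$. By (a) the last matrix is positive definite throughout that compact set. ∎

**The gradient inequality.** The following strengthening of convexity is standard.

**Lemma 2.4** *There is a continuous, convex, non-decreasing function $\rho$ on $[0,\infty)$, with $\rho(0)=0$, $\rho(r)>0$ for $r>0$ and $\rho(r)\ge r^2/C-C$, such that for all $x,y$*

$$f(x)\ge f(y)+\nabla f(y)^T(x-y)+\rho(\|\nabla f(x)-\nabla f(y)\|).$$

**Proof:** Let $\mu(a)=a+\sup\{\|\nabla f(x)-\nabla f(y)\|\mid\|x-y\|\le a\}$. By (H2), $\mu(a)\to0$ as $a\to0$, and $a\le\mu(a)\le C(1+a)$. For any $h$,

$$f(y)+\nabla f(y)^T(x+h-y)\le f(x+h)\le f(x)+\nabla f(x)^Th+\|h\|\mu(\|h\|).$$

Optimizing over $h$ gives the inequality with $\rho(r)=\sup_{a\ge0}a(r-\mu(a))$, which has the stated properties. ∎

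Consequently, whenever $Ax=b$,

$$f(x)\ge f_\infty+(z^k)^T(x-x^k)+\rho(\|\nabla f(x)-g^k\|). \tag{3}$$

Taking $x=x^0$ and using $\|z^k\|\le C\|g^k\|$, we obtain

$$(z^k)^Tx^k\ge\|g^k\|^2/C-C. \tag{4}$$

**The line search.** Apart from descent, we need only two of its properties.

**Lemma 2.5** *(i) $g^{k+1}-g^k\to0$.*

*(ii) If $x^k\to\bar x>0$, then $z^k\to0$ and $\bar x$ minimizes $f$ on $\{x\mid Ax=b\}$.*

**Proof:** (i) Let $h=x^{k+1}-x^k$. A perfect search gives $(g^{k+1})^Th\le0$, and Lemma 2.4 with $y=x^{k+1}$ yields $\rho(\|g^{k+1}-g^k\|)\le f(x^k)-f(x^{k+1})$. For an Armijo search, the same lemma with $y=x^k$ yields

$$\rho(\|g^{k+1}-g^k\|)\le-(g^k)^Th\le(f(x^k)-f(x^{k+1}))/\alpha.$$

Both bounds tend to zero.

(ii) Here $\lambda_k=\|u^k\|\to0$, so $\lambda_k<\theta$ for large $k$. Suppose that $\Pi_{\bar x}\nabla f(\bar x)\ne0$. Then $d^k\to\bar d$ with $\nabla f(\bar x)^T\bar d<0$. A perfect search gives $(g^{k+1})^Td^k=0$, which is impossible for large $k$. An Armijo search has rejected $\lambda_k/\beta$, and the mean value theorem gives in the limit $(1-\alpha)\nabla f(\bar x)^T\bar d\ge0$, also impossible. Hence $\Pi_{\bar x}\nabla f(\bar x)=0$, and both claims follow. ∎

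## 3 The terminal function

Conditions (a) and (b) play no role in this section. We call an affine function $\ell(x)=c^Tx-\gamma$ *terminal* if $\limsup_k\ell(x^k)\ge0$ and

$$f(x)\ge f_\infty+\ell(x)+\rho(\|\nabla f(x)-c\|)\quad\text{whenever }Ax=b. \tag{5}$$

An accumulation point $\tilde x$ would provide one, namely $\nabla f(\tilde x)^T(x-\tilde x)$. Along an unbounded sequence, however, a limit of linearizations may stay strictly below the values $f(x^k)$. We shall see that this does not happen if we average linearizations over short periods in which the product of the large variables does not decrease.

For a finite set $J$ of iterations, let $T(J)=\sum_{k\in J}t_k$, and let $\langle\cdot\rangle$ denote the average over $J$ with weights $t_k/T(J)$.

**Lemma 3.1** *Consider a sequence of finite non-empty sets $J$ with $\min J\to\infty$, and a partition $(B,U)$ of $\{1,\dots,n\}$. Suppose that along this sequence $\langle\|g\|^2\rangle$ is bounded, $x_B^k\to\tilde x_B$ uniformly for $k\in J$, and*

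$$\langle z_U\rangle\to0,\qquad\limsup\langle z_U^Tx_U\rangle\le0.$$

*Then a terminal function exists.*

**Proof:** In a subsequence, $\langle g\rangle\to c$ and $\langle z\rangle\to\hat z$, with $\hat z_U=0$ and $c-\hat z\in\mathcal R(A^T)$. Moreover $\limsup\langle z^Tx\rangle\le\hat z_B^T\tilde x_B$. Average (3) over $J$, apply Jensen's inequality to its last term, and take limits. For $Ax=b$ we get

$$f(x)\ge f_\infty+\hat z_B^T(x_B-\tilde x_B)+\rho(\|\nabla f(x)-c\|).$$

On $\{x\mid Ax=b\}$ the middle term has the form $c^Tx-\gamma$. It tends to zero at the iterates indexed by the sets $J$. ∎

**Movement of the iterates.** The next lemma uses the Bregman distance of the logarithmic barrier, as in [1], but measured from a past iterate.

**Lemma 3.2** *There is a constant $C$ such that $x^p/C\le x^q\le Cx^p$ whenever $p\le q$ and $\sum_{k=p}^{q-1}(t_k+\|u^k\|^2)\le1/4$.*

**Proof:** Let $V_k=\sum_i(r_i-\log r_i)$, where $r_i=x_i^p/x_i^k$. From (2) and $\log(1-u)\le-u$,

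$$V_{k+1}-V_k\le t_k(z^k)^T(x^p-x^k)+\sum_i\frac{r_i(u_i^k)^2}{1-u_i^k}.$$

By (3), $(z^k)^T(x^p-x^k)\le\Delta$, where $\Delta=f(x^0)-f_\infty$. For $p\le k<q$ we have $|u_i^k|\le1/2$ and $r_i\le2V_k$. Hence $V_{k+1}\le(1+4\|u^k\|^2)V_k+t_k\Delta$, and so $V_q\le3(n+\Delta/4)$. This confines each $x_i^p/x_i^q$ to a fixed compact subset of $(0,\infty)$. ∎

**Selecting the large variables.** Which variables are large may change over time. The following lemma, which concerns arbitrary sequences, deals with this.

**Lemma 3.3** *Let $(y^j)$ be a sequence in $\mathbb R^n$ with $y^{j+1}-y^j\le Ke$, $K>0$. There are a partition $(B,U)$ and a subsequence along which $y_B^j$ is bounded above, $y_i^j\to\infty$ for $i\in U$, and*

$$\liminf\sum_{i\in U}(y_i^{j+1}-y_i^j)\ge0.$$

**Proof:** Let $a_i^j=\max\{y_i^{j+1}-y_i^j,-nK\}$. The pairs $(y^j,a^j)$ lie in the compact metrizable space $[-\infty,\infty]^n\times[-nK,K]^n$. Let $\pi$ be a weak accumulation point, as $q\to\infty$, of the empirical distributions of the first $q$ pairs.

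For $R\in\mathbb R$ let $\phi_R(y,a)=\max\{y+a,R\}-\max\{y,R\}$. This function is non-decreasing in $a$ and satisfies $|\phi_R|\le|a|$. It extends continuously by $\phi_R(\infty,a)=a$ and $\phi_R(-\infty,a)=0$. Telescoping gives

$$\sum_{j<q}\phi_R(y_i^j,a_i^j)\ge R-\max\{y_i^0,R\},$$

so $\int\phi_R(y_i,a_i)\,d\pi\ge0$. Letting $R\to\infty$ and summing over $i$, dominated convergence gives

$$\int\sum_{i:\,y_i=\infty}a_i\;d\pi\ge0.$$

The integrand is therefore non-negative at some point $(y,a)$ of the support of $\pi$, and such a point is an accumulation point of $(y^j,a^j)$. Take $U=\{i\mid y_i=\infty\}$. Since $\sum_{i\in U}a_i\ge0$ and $a\le Ke$, we have $a_i>-nK$ for $i\in U$. So the truncation is eventually inactive in these components along a subsequence converging to $(y,a)$. ∎

**Lemma 3.4** *Either $(x^k)$ converges to a positive vector, or $\sum t_k=\infty$ and a terminal function exists.*

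**Proof:** Suppose first that $t_k\to\infty$ in a subsequence. We may assume that $x^k\to\tilde x\in[0,\infty]^n$ in it. Let $U=\{i\mid\tilde x_i=\infty\}$. Since $x_i^kz_i^k<1/t_k$, (4) shows that $g^k$ and all the products $x_i^kz_i^k$ are bounded in the subsequence. Hence $z_U^k\to0$ and $\limsup(z_U^k)^Tx_U^k\le0$, and Lemma 3.1 applies with $J=\{k\}$.

Now let $(t_k)$ be bounded. By (4), $e^Tu^k\ge-C$. Since $u^k<e$, the sequence $(u^k)$ is bounded.

If $\sum(t_k+\|u^k\|^2)<\infty$, Lemma 3.2 confines the iterates to a compact set of positive vectors. Then $\|x^{k+1}-x^k\|\le Ct_k$, and the first alternative holds.

Otherwise, divide the iterations into consecutive *blocks* $I=\{p,\dots,q-1\}$, closing each block as soon as its sum of $t_k+\|u^k\|^2$ exceeds $1/4$. These sums are bounded. By Lemma 3.2, $x^p/C\le x^k\le Cx^p$ for $k\in I$, and hence also $x^q\le Cx^p$.

Apply Lemma 3.3 to the logarithms of the starting points of the blocks. We obtain a partition $(B,U)$ and a subsequence of blocks, to which all limits below refer. In these blocks $x_B^k$ is bounded. Defining the *loss* $\omega_k=-\sum_{i\in U}\log(1-u_i^k)$, we have

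$$\sum_{k\in I}\omega_k\le o(1). \tag{6}$$

For $i\in U$, $x_i^k\to\infty$ uniformly for $p\le k\le q$. For the index $k=q$, this follows from (6) and $x^q\le Cx^p$.

(i) Fact: $T(I)\ge1/C$ and $\sum_{k\in I}t_k\|g^k\|^2\le C$ for all late blocks in the subsequence.

Proof: As $u^k$ is bounded, $-\log(1-u_i^k)\ge u_i^k+(u_i^k)^2/C$. Together with (4) and the boundedness of $x_B^k$, this gives

$$\omega_k\ge t_k(z_U^k)^Tx_U^k+\|u_U^k\|^2/C,\qquad(z_U^k)^Tx_U^k\ge\|g^k\|^2/C-C. \tag{7}$$

Also $\|u_B^k\|^2\le Ct_k\|g^k\|^2$. Summing over $I$ and using (6),

$$\sum_{k\in I}\big(t_k\|g^k\|^2+\|u^k\|^2\big)\le C\,T(I)+o(1).$$

Both claims follow from the definition of a block. In particular $\sum t_k=\infty$.

(ii) Fact: The late blocks contain sets $J$ which, in a subsequence, satisfy the hypotheses of Lemma 3.1.

Proof: Assign to each block a number $\delta>0$, with $\delta\to0$ so slowly that $\delta x_i^k\to\infty$ uniformly for $i\in U$ and $p\le k\le q$. Cut the block into consecutive pieces, closing a piece as soon as its time reaches $\delta$.

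The remainder has time less than $\delta$, so by (7) its total loss is at least $-C\delta$. The closed pieces thus have total loss at most $o(1)$ and total time at least $1/C-\delta$. One of them, $J$, must satisfy $\sum_{k\in J}\omega_k\le o(1)\,T(J)$. By (7), $\limsup\langle z_U^Tx_U\rangle\le0$ and $\langle\|g\|^2\rangle$ is bounded.

Let $J'$ be $J$ without its last index, so that $T(J')<\delta$. By (i) and the Cauchy–Schwarz inequality, the vectors $x_B^k$, $k\in J$, differ from one another by at most $C\sum_{k\in J'}t_k\|g^k\|\le C\sqrt\delta$. In a subsequence they converge uniformly to some $\tilde x_B$.

Finally, for $i\in U$, summing the last identity in (2) over $J$ gives

$$\Big|\sum_{k\in J}t_kz_i^k\Big|\le\frac{C}{\min_{p\le k\le q}x_i^k}=o(\delta).$$

Since $T(J)\ge\delta$, we get $\langle z_U\rangle\to0$. This proves (ii), and Lemma 3.1 provides the terminal function. ∎

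## 4 Convergence of the algorithm

If $(x^k)$ converges to a positive vector, Theorem 2.2 follows from Lemma 2.5. We therefore assume that $\sum t_k=\infty$, and fix a terminal function $\ell(x)=c^Tx-\gamma$. By (5), $f_\infty=f^*$ will follow once we know that $\ell\ge0$ on the feasible set. Define

$$\ell_k=\ell(x^k),\qquad s^k=\Pi_kc.$$

The sequence $(s^k)$ is bounded. We first show that $\ell$, although built from a subsequence, governs the whole sequence.

**Lemma 4.1** *We have $g^k\to c$, $z^k-s^k\to0$, $\ell_k\to0$, and*

$$\ell_k-\ell_{k+1}=(1+o(1))\,t_k\|D_ks^k\|^2. \tag{8}$$

*In particular $\sum t_k\|D_ks^k\|^2<\infty$ and $\liminf\|D_ks^k\|=0$.*

**Proof:** Both $D_k^2z^k$ and $D_k^2s^k$ lie in $\mathcal N(A)$, so

$$\ell_k-\ell_{k+1}=t_k(s^k)^TD_k^2z^k=t_k\|D_ks^k\|^2+t_k(g^k-c)^TD_k^2s^k.$$

With $M$ from Lemma 2.3(ii),

$$\big|\ell_k-\ell_{k+1}-t_k\|D_ks^k\|^2\big|\le M\|g^k-c\|\;t_k\|D_ks^k\|^2. \tag{9}$$

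On the other hand, (5) gives

$$\rho(\|g^k-c\|)\le f(x^k)-f_\infty-\ell_k. \tag{10}$$

Let $\delta=\frac12\rho(\frac1{2M})$. By Lemma 2.5 there is $k_0$ such that $f(x^k)-f_\infty<\delta$ and $\|g^{k+1}-g^k\|\le\frac1{2M}$ for $k\ge k_0$. Suppose that $k\ge k_0$ and $\ell_{k+1}\ge-\delta$. Then (10) gives $\|g^{k+1}-c\|<\frac1{2M}$. Hence $\|g^k-c\|\le1/M$, and (9) gives $\ell_k\ge\ell_{k+1}\ge-\delta$.

Since $\limsup\ell_k\ge0$, this backward induction can be started at arbitrarily large indices. So $(\ell_k)$ is non-increasing for $k\ge k_0$, with a non-negative limit. By (10) the limit is zero and $g^k\to c$. The other claims follow from Lemma 2.3(i), (9) and $\sum t_k=\infty$. ∎

**The non-degenerate case.** The sign argument of [6] now applies.

**Lemma 4.2** *Under (a), $z^k\to\tilde z\ge0$, and $\ell(x)=\tilde z^Tx$ whenever $Ax=b$.*

**Proof:** Choose a subsequence in which $D_ks^k\to0$ and $s^k\to\tilde z$, and let $N=\{i\mid\tilde z_i\ne0\}$. Then $x_N^k\to0$ in the subsequence. As $\tilde z-c\in\mathcal R(A^T)$, the function $\ell(x)-\tilde z^Tx$ is constant on $\{x\mid Ax=b\}$. The subsequence shows that the constant is zero.

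For every $k$ we have $s^k=\Pi_k\tilde z$, and Lemma 2.3(iii) gives $\|s^k-\tilde z\|\le C\|x_N^k\|$. Hence there is $\delta>0$ such that, if $k$ is large and $\|x_N^k\|\le\delta$, both $s_i^k$ and $z_i^k$ are within $|\tilde z_i|/2$ of $\tilde z_i$ for all $i\in N$. For such $k$,

$$\|x_N^{k+1}-x_N^k\|\le t_k\sum_{i\in N}(x_i^k)^2|z_i^k|\le Ct_k\|D_ks^k\|^2.$$

The right side is summable. Starting from a late index of the subsequence, induction shows that $\|x_N^k\|\le\delta$ from then on. Thus $(x_N^k)$ converges, necessarily to zero, and $z^k\to\tilde z$. If $\tilde z_i<0$, then $x_i^k$ would eventually increase, contradicting $x_i^k\to0$. ∎

**The degenerate case.** We need the inequality behind the constant 2/3 of Tsuchiya and Muramatsu [17], and include its short proof.

**Lemma 4.3** *Let $v\in\mathbb R^p$ and $\tau>0$ satisfy $e^Tv=1$, $v\ne e/p$ and $\tau v\le\frac23e$. Then*

$$\prod_i(1-\tau v_i)^{1/p}>1-\tau\|v\|^2.$$

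**Proof:** Put $h=v-e/p$ and $\eta=\tau/(1-\tau/p)$. After division by $1-\tau/p>0$, the claim becomes $\prod_i(1-\eta h_i)^{1/p}>1-\eta\|h\|^2$. We have

$$\frac{\eta}{1-\eta\max h_i}=\frac{\tau}{1-\tau\max v_i}\le3\tau\le2p.$$

For $a\le\bar a$ and $\bar a\in[0,1)$, $\log(1-a)\ge-a-a^2/(2(1-\bar a))$. Since $e^Th=0$, it follows that $\frac1p\sum_i\log(1-\eta h_i)\ge-\eta\|h\|^2$. Exponentiating and using $h\neq0$ gives the claim. ∎

The local potential of [16] compares the cost with the geometric mean of the variables that vanish at the limit point. We have no limit point, so we let the potential choose its own variables. For $R\ge2$ and $x>0$ define

$$G_R(x)=\min_{N\ne\emptyset}\ \exp(-R^{|N|})\prod_{i\in N}x_i^{1/|N|},\qquad\xi(x)=\min_ix_i.$$

Note that $G_R\le\xi$.

**Lemma 4.4** *If $N$ attains the minimum in $G_R(x)$, then for $i\in N$ and $j\notin N$,*

$$x_i\le\exp(nR^n)\,\xi(x),\qquad x_j\ge\exp(R)\,x_i.$$

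**Proof:** Let $p=|N|$, and let $\mu$ be the mean over $N$ of the non-negative numbers $\log(x_i/\xi(x))$. Comparing $N$ with the singleton of a smallest component gives $\mu\le R^p$. Hence $\log(x_i/\xi(x))\le pR^p$ for $i\in N$. Comparing $N$ with $N\cup\{j\}$ gives

$$\log(x_j/\xi(x))\ge\mu+(p+1)(R^{p+1}-R^p)\ge(p+1)R^p.$$

Both claims follow. ∎

**Lemma 4.5** *Under (b), $\ell\ge0$ on the feasible set.*

**Proof:** Suppose that $\ell(y)<0$ at a feasible point $y$. Then $\ell$ is not constant on the feasible set, so $\|s^k\|\ge\mathrm{dist}(c,\mathcal R(A^T))>0$. By Lemma 4.1, $\ell_k>0$ for large $k$, and we consider only such $k$. Writing $\xi_k=\xi(x^k)$, we have

$$\xi_k\le C\|D_ks^k\|. \tag{11}$$

We drop the index $k$ when convenient, and prove three facts.

(i) Fact: Let $(N,B)$ be a partition. If in a subsequence $x_N\to0$, $s_B\to0$, and $x_i/x_j\to0$ for all $i\in N$, $j\in B$, then $\ell_k=s_N^Tx_N+o(\|Ds\|)$ in that subsequence.

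Proof: Since $A_Bx_B\to b$, both $b$ and $A_Nx_N$ belong to $\mathcal R(A_B)$. So there are points $\bar x=\bar x^k$ with $A\bar x=b$, $\bar x_N=0$ and $\|x-\bar x\|\le C\|x_N\|$. Since $s_B\to0$, we have $c_B\in\mathcal R(A_B^T)$. Thus $\ell(\bar x^k)$ does not depend on $k$, and it equals $\lim\ell_k=0$. Therefore

$$\ell_k=s^T(x-\bar x)=s_N^Tx_N+s_B^T(x_B-\bar x_B).$$

The last term has modulus at most $C\|Ds\|\,\|x_N\|/\min_{j\in B}x_j=o(\|Ds\|)$.

(ii) Fact: $\ell_k\le C\|D_ks^k\|$.

Proof: Otherwise $\|Ds\|/\ell_k\to0$ in a subsequence, in which we may assume that $x\to\tilde x\in[0,\infty]^n$. Then $Ds\to0$, and (i) applies with $N=\{i\mid\tilde x_i=0\}$. It gives $\ell_k\le(\sqrt n+o(1))\|Ds\|$, a contradiction.

Now put $\sigma_k=t_k\|D_ks^k\|^2/\ell_k$ and $w^k=t_kD_ks^k$. By (8) and (ii),

$$0<\ell_{k+1}/\ell_k=1-(1+o(1))\sigma_k,\qquad\|w^k\|\le C\sigma_k\le C. \tag{12}$$

(iii) Fact: There is $R\ge2$ such that for all large $k$

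$$G_R(x^{k+1})/G_R(x^k)\ge(\ell_{k+1}/\ell_k)^{1-1/R}.$$

Proof: Suppose not. For each integer $R\ge2$ choose a violating index $k\ge R$ so large that

$$\exp(R+nR^n)\,(\|z^k-s^k\|+\ell_k)\le1/R. \tag{13}$$

In the proof of this fact, limits are taken as $R\to\infty$ and constants do not depend on $R$. Write $x^+=x^{k+1}$. Passing to a subsequence, one set $N$ attains the minimum in $G_R(x^+)$ for all $R$. Let $B$ be its complement, $p=|N|$ and $a=\max_{i\in N}x_i$. The violation implies

$$\frac1p\sum_{i\in N}\log(1-u_i)<\Big(1-\frac1R\Big)\log\big(1-(1+o(1))\sigma\big). \tag{14}$$

By (11) and (12), $t\xi(x)$ is bounded. Since $z$ is bounded, $\xi(x^+)\le C\xi(x)$. Also $x\le3x^+$ by (b). Lemma 4.4 and (11) then give

$$a\le C\exp(nR^n)\|Ds\|. \tag{15}$$

By (13) and (15), every index with $x_i\le\exp(R)\,a$ satisfies

$$|u_i-w_i|=tx_i|z_i-s_i|\le C\|w\|/R. \tag{16}$$

In particular $x_i^+\le Cx_i$ for these indices. Lemma 4.4 gives $x_j^+\ge\exp(R)\,a/3$ for $j\in B$. Whether or not $x_j\le\exp(R)\,a$, it follows that

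$$x_j\ge\exp(R)\,a/C\quad\text{for all }j\in B. \tag{17}$$

Since $\log(1-u_i)\ge-3|u_i|$, (14) gives $\|u_N\|\ge\sigma/C$. By (16) and (12), $\|w_N\|\ge\sigma/C$ for large $R$. This has two consequences. First, $\|Ds\|/\ell_k=\sigma/\|w\|\le C$, so $a\to0$ by (13) and (15). Second, $\|w_N\|\ge\|w\|/C$, so $a\ge\|Ds\|/C$ because $s$ is bounded. Then (17) gives $s_B\to0$. All the hypotheses of (i) are therefore met.

Let $v=Ds/\ell_k$ and $\tau=t\ell_k$, so that $w=\tau v$ and $\sigma=\tau\|v\|^2$. We have $1/C\le\|v\|\le C$, and so in a subsequence $v\to\bar v$ and $\tau\to\bar\tau<\infty$. By (i), $e^T\bar v_N=1$. By (16), $u_N=\tau(\bar v_N+o(1))$, and hence $\bar\tau\bar v_N\le\frac23e$.

We claim that $\bar v_N\ne e/p$. Otherwise $s_N>0$ for large $R$, while $s_B\to0$ and $s^Tx=\ell_ke^Tv\to0$. Taking limits in $\ell(y)=\ell_k+s^T(y-x)$ would give $\ell(y)\ge0$.

If $\bar\tau>0$, exponentiating (14) and taking limits gives

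$$\prod_{i\in N}(1-\bar\tau\bar v_i)^{1/p}\le1-\bar\tau\|\bar v\|^2\le1-\bar\tau\|\bar v_N\|^2,$$

contradicting Lemma 4.3. If $\bar\tau=0$, dividing (14) by $\tau$ and taking limits gives $\|\bar v\|^2\le1/p$. This forces $\bar v_N=e/p$, again a contradiction. Fact (iii) is proved.

Fix $R$ as in (iii). Multiplying the inequalities gives $\xi_k\ge G_R(x^k)\ge\ell_k^{1-1/R}/C$. By (11), (8) and the concavity of $r\mapsto r^{1/R}$,

$$t_k\xi_k\le C\,\frac{t_k\|D_ks^k\|^2}{\xi_k}\le C\,\frac{\ell_k-\ell_{k+1}}{\ell_k^{1-1/R}}\le CR\,\big(\ell_k^{1/R}-\ell_{k+1}^{1/R}\big).$$

Thus $\sum t_k\xi_k<\infty$. From (2) and (b), $1/\xi_{k+1}\le(1+Ct_k\xi_k)/\xi_k$, so $\xi_k$ is bounded away from zero. By (11) this contradicts $\liminf\|D_ks^k\|=0$. ∎

Under either (a) or (b), therefore, $\ell\ge0$ on the feasible set, and (5) gives $f_\infty=f^*$. The gradients converge by Lemma 4.1. Under (a), Lemma 4.2 and (5) show that $\lim z^k$ is an optimal multiplier. This proves Theorem 2.2.

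**Remark on bounded level sets:** Theorem 2.2 also gives $f(x^k)\to f^*$ for any convex, continuously differentiable $f$ whose feasible level set $S$ at $x^0$ is bounded, under (a) or (b).

To see this, let $S$ lie in the ball $\|x\|<r$. Take $q(x)=K(\|x\|^2-2r^2)$, with $K$ so large that $q<f-1$ for $\|x\|\le r$ and $q>\max\{f+1,f(x^0)\}$ for $\|x\|=2r$. Let $\psi$ be smooth and convex, with $\psi(s)=|s|$ for $|s|\ge1$. Replace $f$ by $\frac12(f+q+\psi(f-q))$ for $\|x\|\le2r$, and by $q$ elsewhere. The new function satisfies (H2), has the same level set $S$, and equals $f$ near $S$. It therefore produces the same iterates.

## 5 A counterexample

When the level sets are unbounded, uniform continuity of the gradient cannot be replaced by smoothness. The example below adapts the zigzag across a kink used by Wolfe [19]. We smooth the kink, and let a variable that tends to infinity sharpen it again. There are no equality constraints, so (a) holds. Condition (b) holds as well if $\nu\le2/3$.

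**Theorem 5.1** *For each $\nu\in(0,1)$ there are a convex $C^\infty$ function $f$ on $\mathbb R^3$ with bounded gradient and a point $x^0>0$ with the following property. The minimum of $f$ over $x\ge0$ is attained and equals $-1$, but Algorithm 2.1 with $\theta\le\nu$, $\bar\lambda=\nu\lambda_{\max}$ and perfect searches gives $f(x^k)\to0$. The same holds for Armijo searches with $\alpha$ sufficiently small.*

**Proof:** Choose $r>1$ with $r<1/(1-\nu)<r^2-r+1$. Put $\kappa=r(1-\nu)\in(0,1)$, $a_1=1-\kappa r$ and $a_2=\nu/r>0$. Then

$$a_1+a_2=\frac{1+r}{r}\big(1-(1-\nu)(r^2-r+1)\big)<0.$$

Choose $\Lambda>1$ so large that

$$E=a_2(\kappa r-1)+a_1(\kappa-r)-\kappa(\Lambda-1)^2/\Lambda<0,$$

and define $p>0$ by $\Lambda^{-p}=\kappa$.

Let $w$ be a positive, convex $C^\infty$ function on $\mathbb R$ with bounded derivative and $w(s)=s^{-p}$ for $s\ge1$. Let $\psi$ be a convex $C^\infty$ function with $\psi(s)=|s|$ for $|s|\ge r-1$. Define

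$$F(x)=\frac{a_1+a_2}2(x_1+x_2)+\frac{a_2-a_1}2\,w(x_3)\,\psi\Big(\frac{x_2-x_1}{w(x_3)}\Big)+\frac{\Lambda-1}p\,w(x_3).$$

The function $(s,w)\mapsto w\psi(s/w)$ is convex for $w>0$ and has bounded gradient. It is non-decreasing in $w$, because $\psi(s)\ge|s|\ge s\psi'(s)$. Hence $F$ is convex and $C^\infty$, with bounded gradient.

Let $x^k=(\kappa^k,\kappa^kr,\Lambda^k)$ for even $k$, with the first two components exchanged for odd $k$. Since $w(x_3^k)=\kappa^k$, for even $k$ we find

$$\nabla F(x^k)=\big(a_1,\ a_2,\ (1-\Lambda)\kappa^k\Lambda^{-k}\big),\qquad D_k\nabla F(x^k)=\kappa^k(1-\kappa r,\ \nu,\ 1-\Lambda).$$

The same formulas hold for odd $k$, with the first two components exchanged. So the step of length $\nu\lambda_{\max}$ from $x^k$ leads to $x^{k+1}$. Moreover

$$\nabla F(x^{k+1})^T(x^{k+1}-x^k)=\kappa^kE<0.$$

By convexity, $F$ decreases strictly along the whole segment, and the perfect search returns $x^{k+1}$.

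We have $F(x^k)=\kappa^kF(x^0)$, so these values decrease to zero. The ratio of actual to predicted decrease is a positive number independent of $k$. An Armijo search with $\alpha$ below this number accepts the same steps.

Finally, $F(s,s,1)\to-\infty$ as $s\to\infty$. Take $f=\Phi\circ F$, where $\Phi$ is convex, non-decreasing and $C^\infty$, with $\Phi(s)=s$ for $s\ge0$ and $\Phi(s)=-1$ for $s\le-2$. This leaves the iterates unchanged, and $f$ attains its minimum $-1$ in the orthant. ∎

## References

[1] F. Alvarez, J. Bolte and O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.*, 43:477-501, 2004.

[2] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Programming*, 195:553-603, 2022.

[3] I. M. Bomze, P. Mertikopoulos, W. Schachinger and M. Staudigl. Hessian barrier algorithms for linearly constrained optimization problems. *SIAM J. Optim.*, 29:2100-2127, 2019.

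[4] I. I. Dikin. Iterative solution of problems of linear and quadratic programming. *Soviet Mathematics Doklady*, 8:674-675, 1967.

[5] C. C. Gonzaga. Two facts on the convergence of the Cauchy algorithm. *J. Optim. Theory Appl.*, 107, 2000.

[6] C. C. Gonzaga and L. A. Carlos. *A primal affine-scaling algorithm for linearly constrained convex programs.* Report, 1990, revised 2002.

[7] K. C. Kiwiel and K. Murty. Convergence of the steepest descent method for minimizing quasiconvex functions. *J. Optim. Theory Appl.*, 89:221-226, 1996.

[8] W. F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. *SIAM J. Optim.*, 7:34-46, 1997.

[9] R. D. C. Monteiro and T. Tsuchiya. Global convergence of the affine scaling algorithm for convex quadratic programming. *SIAM J. Optim.*, 8:26-58, 1998.

[10] R. D. C. Monteiro and Y. Wang. Trust region affine scaling algorithms for linearly constrained convex and concave programs. *Math. Programming*, 80:283-313, 1998.

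[11] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and its Applications*, pages 104-127. University of North Carolina Press, 1969.

[12] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112:189-193, 1989.

[13] J. Sun. A convergence proof for an affine-scaling algorithm for convex quadratic programming without nondegeneracy assumptions. *Math. Programming*, 60:69-79, 1993.

[14] P. Tseng, I. M. Bomze and W. Schachinger. A first-order interior-point method for linearly constrained smooth optimization. *Math. Programming*, 127:399-424, 2011.

[15] P. Tseng and Z.-Q. Luo. On the convergence of the affine-scaling algorithm. *Math. Programming*, 56:301-319, 1992.

[16] T. Tsuchiya. Global convergence of the affine scaling methods for degenerate linear programming problems. *Math. Programming*, 52:377-404, 1991.

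[17] T. Tsuchiya and M. Muramatsu. Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM J. Optim.*, 5:525-551, 1995.

[18] R. J. Vanderbei and J. C. Lagarias. I. I. Dikin's convergence result for the affine-scaling algorithm. *Contemp. Math.*, 114:109-119, 1990.

[19] P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Programming Study*, 3:145-173, 1975.
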